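\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{An elementary approach to the complexity of robust flow decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the complexity classification of the minimum weighted inexact flow decomposition problem and its strictly robust counterpart, due to Stinzend\"orfer, Schiewe, and Oliveira. The problem asks for weighted source--sink paths whose load on each edge lies in a given interval, while the objective charges for the number of paths and for their total weight. The original proof solves the tractable cases by calling a minimum-cost flow algorithm. We work directly on the given graph: we halve the bounds, solve recursively, double the answer, and repair it one unit at a time. A single cut inequality shows both that each repair is possible and that it never overshoots the optimum. One reduction covers all hard cases. The only theorem used without proof is the NP-completeness of 3-PARTITION.
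\end{abstract}

\section{Introduction}\label{sec:intro}

A network flow records how much passes through each edge, but not which routes are taken. Recovering such routes is the task of \emph{flow decomposition}. The routes may be transcripts in a splice graph or vehicle tours in a transport network. In both settings the edge values are seldom known exactly, so it is natural to prescribe an interval for each edge \cite{WRM}.

Stinzend\"orfer, Schiewe, and Oliveira \cite{SSO} study this model with a price $a_y$ per path and a price $a_w$ per unit of weight, and they allow the intervals themselves to be uncertain. Their main theoretical result, stated as a series of lemmas and corollaries, determines for which prices the problem is polynomially solvable and for which it is NP-hard. We collect these statements in Theorem~\ref{thm:main}. The substantial part is the polynomial algorithm for $a_y=0$, on which all other tractable cases depend. In \cite{SSO}, the work for this part is done by a cited minimum-cost flow algorithm.

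We prove the whole classification from the definitions:
\begin{itemize}
\item we solve the case $a_y=0$ by a short recursion, whose analysis needs no auxiliary network, no initial feasible flow, no dual variables, and no flow algorithm as a subroutine,
\item we obtain all hard cases from one application of a known gadget,
\item and we transfer these results to the strictly robust problem.
\end{itemize}
The simplification lies in the first item, that is, in Lemmas~\ref{lem:repair} and~\ref{lem:halve}. The other two items shorten arguments of \cite{SSO} without changing their ideas. The adjustable models and the experiments of \cite{SSO} are separate from the classification and are not treated here.

Section~\ref{sec:lit} compares our proof with the known ones, and Section~\ref{sec:def} fixes the notation. Section~\ref{sec:model} states the theorem and proves its deterministic part. Uncertain bounds follow in Section~\ref{sec:robust}, and closing comments in Section~\ref{sec:concl}.

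\section{Literature review}\label{sec:lit}

A non-negative flow in an acyclic graph with $m$ edges splits greedily into at most $m$ weighted paths \cite{AMO}. The authors of \cite{VCCM} show that minimizing the number of paths is NP-hard. Their gadget is reused in \cite[Lemma~14]{SSO}, and it is also the one we use. Intervals in place of exact values are introduced for transcript assembly in \cite{WRM}.

\subsection{Minimum flows}

Minimizing the total weight is the classical \emph{minimum flow problem} with lower and upper bounds. Its connection to path covers goes back to \cite{NH}; see \cite{CCMRT} for a recent account. We know three combinatorial routes to a polynomial algorithm.

The first, taken in \cite{SSO}, extends the network by new terminals, a bypass edge, supplies, and costs, and then applies a minimum-cost flow algorithm such as \cite{Orlin}.

The second is the textbook route \cite{AMO,CC}, which has two phases. A feasible flow is found by a maximum flow computation in an auxiliary network, and its value is then reduced by a second computation. A complete proof consists of both reductions, the max-flow min-cut theorem, and the analysis of a polynomial maximum flow algorithm.

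The third is the out-of-kilter method \cite{Fulkerson,Minty} with the scaling technique of Edmonds and Karp \cite{EK}; see \cite[Chapter~4]{Lawler}, and \cite{Gabow} for bit scaling of maximum flows. It closes the network with a return edge, maintains node potentials, classifies edges by the complementary slackness conditions, and alternates between changing the flow and changing the potentials.

The third route is closest to ours, and our algorithm can be seen as a stripped-down form of it. We owe to it the outward rounding of halved bounds and the repair of a violated edge along a residual cycle. Examining a reachable set when no cycle exists is the standard argument for Hoffman's circulation theorem \cite{Hoffman}. Our contribution is to run this argument under one invariant: \emph{the current value is at most that of every feasible real flow}. Doubling preserves the invariant, and the inequality that yields a repair also shows that the repair preserves it. Hence the flow is optimal as soon as it is feasible. This removes the potentials and their updates from the third route and leaves no need for a second phase.

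\subsection{Robust optimization}

Strict robustness \cite{Soyster} requires one solution to be feasible in every scenario, and budgeted uncertainty \cite{BS} limits how far a scenario may deviate from a nominal one. Strict robustness acts on each constraint separately \cite{BEN}. The authors of \cite{SSO} use this to replace the uncertainty set by a single scenario, and we do the same.

\section{Minimum flow decomposition}\label{sec:def}

Throughout, $G=(V,E)$ is an acyclic digraph with $m\ge1$ edges and distinct nodes $s,t$, where no edge enters $s$ and no edge leaves $t$. We discard isolated nodes other than $s$ and $t$, so a graph search takes $O(m)$ steps. Each edge $e$ has bounds $f^l_e\in\mathbb Z_{\ge0}$ and $f^u_e\in\mathbb Z_{\ge0}\cup\{\infty\}$, encoded in binary, and we put $L=\max_e f^l_e$. The problem \emph{without upper bounds} is the case $f^u\equiv\infty$. We assume $f^l\le f^u$, since any other instance can be rejected at once.

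\begin{definition}[Flow]
A \emph{flow} is a vector $f\in\mathbb R^E$ whose inflow equals its outflow at every node other than $s$ and $t$. Its \emph{value} $|f|$ is the sum of its entries on the edges leaving $s$. It is \emph{feasible} if $f^l\le f\le f^u$.
\end{definition}

For $S\subseteq V$, let $\delta^-(S)$ and $\delta^+(S)$ be the sets of edges entering and leaving $S$, and let $\mathbf 1_S$ be the indicator function of $S$. The net inflow of a flow $f$ is $-|f|$ at $s$, zero at inner nodes, and hence $|f|$ at $t$. Summing over $S$ gives
\begin{equation}\label{eq:cut}
\sum_{e\in\delta^-(S)}f_e-\sum_{e\in\delta^+(S)}f_e=|f|\,\bigl(\mathbf 1_S(t)-\mathbf 1_S(s)\bigr).
\end{equation}

The \emph{load} of $s$-$t$-paths $P_1,\dots,P_k$ with positive integer weights $w_1,\dots,w_k$ is the vector with entries $\sum_{i:e\in P_i}w_i$. It is a non-negative integer flow whose value is the total weight $W=\sum_i w_i$. The converse is standard \cite{AMO}.

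\begin{lemma}\label{lem:paths}
Every non-negative integer flow is the load of at most $m$ distinct weighted paths, which can be found in $O(m^2)$ operations.
\end{lemma}
\begin{proof}
By conservation and acyclicity, an edge with positive flow extends to an $s$-$t$-path of such edges. Give this path the smallest flow on it as its weight, subtract its load, and repeat. Each round empties an edge.
\end{proof}

\section{Minimum weighted inexact flow decomposition problem}\label{sec:model}

We first state the problem and its classification. We then settle the hard cases and the case $a_y=0$, and finally derive the additional tractable case that arises without upper bounds.

\subsection{General formulation}

Fix prices $a_y,a_w\ge0$, not both zero.

\begin{problem}[Minimum weighted inexact flow decomposition problem, MWIFDP \cite{SSO}]
Given $G$, $f^l$, and $f^u$, find $s$-$t$-paths $P_1,\dots,P_k$ with positive integer weights whose load is feasible and for which $a_yk+a_wW$ is smallest, or report that no feasible choice exists.
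\end{problem}

\begin{theorem}[\cite{SSO}]\label{thm:main}
The following statements hold for the MWIFDP.
\begin{enumerate}
\item[(i)] If $a_y=0$, it is polynomially solvable, with or without upper bounds.
\item[(ii)] If $a_w=0$, it is polynomially solvable without upper bounds and strongly NP-hard with them.
\item[(iii)] If $a_y,a_w>0$, it is strongly NP-hard, with or without upper bounds.
\item[(iv)] Its strictly robust counterpart is equivalent to the MWIFDP for a single scenario. For interval-wise and budgeted uncertainty, this scenario can be computed in linear time, and (i)--(iii) hold for the robust counterpart as well.
\end{enumerate}
\end{theorem}

This comprises Corollary~8, Lemmas~9, 11--14, 16, 18, and~19, and Corollaries~21, 23, and~24 of \cite{SSO}. The terms in (iv) are defined in Section~\ref{sec:robust}. We begin with hardness, where the gadget of \cite{VCCM} handles all cases together.

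\begin{lemma}\label{lem:hard}
Let $a_y>0$. The MWIFDP is strongly NP-hard. If $a_w>0$, it remains so without upper bounds.
\end{lemma}
\begin{proof}
In 3-PARTITION, we are given positive integers $B,c_1,\dots,c_{3b}$ with $\sum_jc_j=bB$ and $B/4<c_j<B/2$. Deciding whether the $c_j$ can be split into $b$ classes of sum $B$ is strongly NP-complete \cite{GJ}. Take $3b$ parallel edges $(s,o)$ with lower bounds $c_1,\dots,c_{3b}$ and $b$ parallel edges $(o,t)$ with lower bound $B$. If upper bounds are allowed, set $f^u=f^l$. Subdividing the edges gives a simple graph, if one is desired.

Every solution has $k\ge3b$ and $W\ge bB$. If both are equalities, then the $j$-th edge $(s,o)$ lies on exactly one path, and all lower bounds are met exactly, since those on either side of $o$ sum to $W$. That path therefore has weight $c_j$, and grouping the paths by their last edge gives a partition. Conversely, a partition gives such paths.

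Finally, a solution costs $3b\,a_y+bB\,a_w$ exactly when both equalities hold: $k=3b$ is forced by $a_y>0$, and $W=bB$ is forced by $a_w>0$ or by the upper bounds. An optimal solution thus decides the instance.
\end{proof}

We turn to $a_y=0$. By Lemma~\ref{lem:paths}, we need a feasible integer flow of minimum value. We approach it through flows that may violate the bounds but whose value is never too large.

\begin{definition}[Light flow]
An integer flow $f$ is \emph{light} if $|f|\le|g|$ for every feasible flow $g$, integer or not.
\end{definition}

Let $f$ be an integer flow. The \emph{violation} of an edge $e$ is the distance from $f_e$ to $[f^l_e,f^u_e]$, and $e$ is \emph{violated} if this integer is positive. For each edge $e=(v,w)$, the \emph{residual graph} $R(f)$ has a forward arc $(v,w)$ if $f_e<f^u_e$ and a backward arc $(w,v)$ if $f_e>f^l_e$.

To \emph{push} along a simple cycle or simple $s$-$t$-path of $R(f)$ means to add one to $f_e$ for each of its forward arcs and to subtract one for each of its backward arcs. The result is an integer flow, whose value is unchanged for a cycle and larger by one for a path. As the bounds are integers, no violation grows. A violated edge has exactly one arc, and a push through this arc lowers its violation by one.

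\begin{lemma}\label{lem:repair}
Suppose that a feasible flow exists. Let $f$ be light, and let $(p,q)$ be the arc of a violated edge. If $q$ does not reach $p$ in $R(f)$, then $s$ reaches $p$, $q$ reaches $t$, and $|f|+1\le|g|$ for every feasible flow $g$.
\end{lemma}
\begin{proof}
Let $g$ be feasible, and let $S$ be any node set with $q\in S$ and $p\notin S$ that no arc of $R(f)$ leaves. An edge $e$ entering $S$ has no backward arc, so $f_e\le f^l_e\le g_e$. An edge $e$ leaving $S$ has no forward arc, so $f_e\ge f^u_e\ge g_e$. The violated edge is of one of these two kinds, and on it $f$ and $g$ differ by at least one. Applying \eqref{eq:cut} to $g-f$, we obtain
\begin{equation}\label{eq:key}
1\le\sum_{e\in\delta^-(S)}(g_e-f_e)+\sum_{e\in\delta^+(S)}(f_e-g_e)
=\bigl(|g|-|f|\bigr)\bigl(\mathbf 1_S(t)-\mathbf 1_S(s)\bigr).
\end{equation}
Since $f$ is light, the first factor is non-negative. Hence $t\in S$, $s\notin S$, and $|g|-|f|\ge1$.

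One admissible choice of $S$ is the set of nodes reachable from $q$, so $q$ reaches $t$. Another is the set of nodes that do not reach $p$, so $s$ reaches $p$.
\end{proof}

Thus we repair along a cycle whenever we can, and otherwise there is room for one more unit of flow. Algorithm~\ref{alg} combines this rule with halving, where $\lceil\infty/2\rceil=\infty$. In line~\ref{line:path}, the paths from $s$ to $p$ and from $q$ to $t$ share no node, because $q$ does not reach $p$. Together with $(p,q)$ they therefore form a simple path.

\begin{algorithm}[ht]
\caption{$\textsc{MinFlow}(f^l,f^u)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{if} $f^l=0$ \textbf{then return} the zero flow
\State $f\gets2\cdot\textsc{MinFlow}(\lfloor f^l/2\rfloor,\lceil f^u/2\rceil)$\label{line:double}
\While{some edge is violated, with arc $(p,q)$ in $R(f)$}
\State \textbf{if} $q$ reaches $p$ \textbf{then} push along a cycle through this arc
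\State \textbf{else if} $s$ reaches $p$ and $q$ reaches $t$ \textbf{then} push along an $s$-$t$-path through this arc\label{line:path}
\State \textbf{else} stop all calls and report infeasibility
\EndWhile
\State \Return $f$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:halve}
For $a_y=0$, the MWIFDP can be solved with $O(m^2\log(L+2))$ operations on integers of polynomial length.
\end{lemma}
\begin{proof}
Any flow that Algorithm~\ref{alg} returns is integer and feasible. After line~\ref{line:double}, we therefore have $f^l_e-1\le f_e\le f^u_e+1$ for all $e$. So each call makes at most $m$ pushes, each found by at most three graph searches. There are $\lceil\log_2(L+1)\rceil$ halvings, and each level doubles the entries of $f$ and then changes them by at most $m$. This gives the bounds on time and length. In particular, the algorithm terminates, and it reports infeasibility if no feasible flow exists.

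Now suppose that a feasible flow exists. We show by induction on $L$ that a light flow is returned. For $L=0$, the zero flow is light because feasible flows are non-negative. Let $L>0$. For every feasible $g$, the flow $g/2$ is feasible for the halved bounds. By induction, the recursive call returns a flow of value at most $|g|/2$. Hence $f$ is light after line~\ref{line:double}. By Lemma~\ref{lem:repair}, each iteration finds a push and keeps $f$ light.

A light feasible flow has minimum value, and Lemma~\ref{lem:paths} turns it into paths of minimum total weight.
\end{proof}

\begin{example}
Take the edges $(s,a)$, $(s,b)$, $(a,b)$, $(a,t)$, and $(b,t)$ without upper bounds. Let the lower bounds be $3$ on $(s,a)$, $2$ on $(b,t)$, and $0$ elsewhere. After halving, both positive bounds equal $1$. Starting from zero, we may repair $(s,a)$ along the path $s,a,t$. The edge $(b,t)$ is then repaired along the cycle $b,t,a,b$, which reroutes the unit to $s,a,b,t$. After doubling, only $(s,a)$ is violated. Its arc lies on no cycle, so one more path is added, and we reach the optimum $W=3$.
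\end{example}

\begin{remark}
The solution has at most $m$ paths. The proof in \cite{SSO} ends with $W$ paths of weight one, which can be exponentially many in the input length. Lemma~\ref{lem:paths} closes this small gap there as well.
\end{remark}

\subsection{Formulation without upper bounds}

Lemmas~\ref{lem:hard} and~\ref{lem:halve} already allow $f^u\equiv\infty$, so only the case $a_w=0$ is left. As observed in \cite{SSO}, it is a path cover problem.

\begin{lemma}\label{lem:cover}
For $a_w=0$, the MWIFDP without upper bounds can be solved with $O(m^2)$ operations.
\end{lemma}
\begin{proof}
If $L=0$, take no paths. Otherwise, call a family of $s$-$t$-paths a \emph{cover} if it uses every edge with $f^l_e>0$. Every solution is a cover, and every cover becomes a solution when each path receives weight $L$.

Use Lemma~\ref{lem:halve} to minimize the total weight for the lower bounds $\min\{f^l_e,1\}$. This instance is feasible exactly when a cover exists. In that case, let $W^*$ be its optimum. Every cover has at least $W^*$ paths, since it is feasible with unit weights. The paths returned form a cover, and there are at most $W^*$ of them.
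\end{proof}

\section{Robust minimum flow decomposition}\label{sec:robust}

Let $\mathcal U$ be a non-empty finite set of \emph{scenarios}, each a pair $(f^l,f^u)$ of non-negative integer bound vectors. The \emph{strictly robust counterpart} of the MWIFDP keeps the objective and requires the load to be feasible in every scenario.

Two sets are of particular interest. The \emph{interval-wise} set $\mathcal U^\square$ consists of all integer pairs with $\underline f^l\le f^l\le\overline f^l$ and $\underline f^u\le f^u\le\overline f^u$, for given integer limits. The \emph{budgeted} set $\mathcal U(\Gamma)$ consists of the members of $\mathcal U^\square$ within $\ell_1$-distance $\Gamma\ge0$ of a nominal scenario $(\hat f^l,\hat f^u)\in\mathcal U^\square$. Without upper bounds, the component $f^u$ is omitted throughout.

\begin{lemma}\label{lem:robust}
The strictly robust counterpart is the MWIFDP with bounds $\tilde f^l_e=\max_{\mathcal U}f^l_e$ and $\tilde f^u_e=\min_{\mathcal U}f^u_e$. For $\mathcal U^\square$, these are $\overline f^l_e$ and $\underline f^u_e$. For $\mathcal U(\Gamma)$, they are
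\[
\tilde f^l_e=\min\bigl\{\hat f^l_e+\lfloor\Gamma\rfloor,\ \overline f^l_e\bigr\},
\qquad
\tilde f^u_e=\max\bigl\{\hat f^u_e-\lfloor\Gamma\rfloor,\ \underline f^u_e\bigr\}.
\]
\end{lemma}
\begin{proof}
The load of $e$ must lie in the intersection of its intervals over all scenarios, which is the possibly empty interval $[\tilde f^l_e,\tilde f^u_e]$. In $\mathcal U^\square$, each coordinate attains its limits. In $\mathcal U(\Gamma)$, each coordinate stays within its limits and within $\lfloor\Gamma\rfloor$ of its nominal value, and every such integer is attained by changing that coordinate alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) is Lemma~\ref{lem:halve}, part (ii) follows from Lemmas~\ref{lem:cover} and~\ref{lem:hard}, and part (iii) from Lemma~\ref{lem:hard}. Lemma~\ref{lem:robust} provides the single scenario in (iv), computable with $O(m)$ operations for $\mathcal U^\square$ and $\mathcal U(\Gamma)$. The algorithms therefore carry over. Hardness carries over because either set may consist of one scenario.
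\end{proof}

\section{Conclusions}\label{sec:concl}

We have proved the classification of \cite{SSO} without appealing to any theorem or algorithm on network flows. All tractable cases rest on inequality \eqref{eq:key} and a halving recursion, and all hard cases rest on one reduction. Since light flows are compared with real flows, the same argument shows that fractional path weights cannot lower the minimum total weight.

The gain is in the proof and not in speed. The number of operations in Lemma~\ref{lem:halve} depends on $\log L$, whereas strongly polynomial \cite{Orlin} and almost-linear \cite{CKLPPS} flow algorithms are available at the price of a much longer analysis.

\end{document}
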